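# A short energy proof of the error bound for neural networks based on the generalized natural residual function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alcantara and Chen bounded the error of three gradient neural networks for the nonlinear complementarity problem (NCP) in terms of the initial value of the merit function. Their theorem assumes a locally Lipschitz uniformly $P$-function and a feasible initial point near an exponentially stable solution. We derive it from the energy identity of the network and one application of the Cauchy–Schwarz inequality. The argument uses only local Lipschitz continuity and exponential stability. It therefore dispenses with the uniform $P$-property and feasibility, applies to every locally Lipschitz NCP function, and improves the exponents $1/p$ and $1/(2p)$ in the local estimate to the best possible value $1$.

*Keywords:* Nonlinear Complementarity Problem, Natural Residual Function, Error Bound, Exponential Stability

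## 1. Motivation

For $F:\mathbb{R}^n\to\mathbb{R}^n$, the nonlinear complementarity problem asks for a point of the feasible region $\Omega_{\rm F}:=\{x \mid x\ge 0,\ F(x)\ge 0\}$ at which $\langle x,F(x)\rangle=0$. We write $\mathrm{SOL}(F)$ for the set of such points. An NCP function is a map $\phi:\mathbb{R}^2\to\mathbb{R}$ that vanishes exactly when $a,b\ge0$ and $ab=0$. It determines a merit function

$$\Psi_{\rm F}(x)=\frac12\sum_{i=1}^n\phi(x_i,F_i(x))^2$$

and, for $\rho>0$, a neural network

$$\dot x(t)=-\rho\nabla\Psi_{\rm F}(x(t)),\qquad x(0)=x^0. \tag{1}$$

Alcantara and Chen [3] introduced a generalization of the natural residual $\min\{a,b\}$ and two symmetrizations of it. With $f(t)=\operatorname{sgn}(t)|t|^p$, these NCP functions can be written as

$$\begin{aligned}
\widetilde\phi^p_{\rm NR}(a,b)&=f(a)-f(\max\{a-b,0\}),\\
\widetilde\phi^p_{\rm S-NR}(a,b)&=f(\max\{a,b\})-f(|a-b|),\\
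\widetilde\psi^p_{\rm S-NR}(a,b)&=f(\min\{a,b\})\,\widetilde\phi^p_{\rm S-NR}(a,b).
\end{aligned}\tag{2}$$

Recall that $F$ is a uniformly $P$-function with modulus $\kappa>0$ if $\max_i (x_i-y_i)(F_i(x)-F_i(y))\ge\kappa\|x-y\|^2$ for all $x,y$. Let $N_\delta(x^*)$ be the open ball of radius $\delta$ about $x^*$. The main theorem of [3] concerns $\widetilde\phi^p_{\rm S-NR}$. We state it together with its companion for the other two functions.

**Theorem 1.1** ([3, Theorems 3.1 and 3.2]). *Let $p>1$ and let $\phi$ be one of the functions in (2). Put $\theta=1/p$ for the first two and $\theta=1/(2p)$ for the third. If $F$ is a locally Lipschitz uniformly $P$-function and $x^*\in\mathrm{SOL}(F)$ is exponentially stable for (1), then for some $K,\omega,\delta>0$,*

$$\|x(t)-x^*\|\le K\left(\frac{p+1}{p}\sqrt{2\Psi_{\rm F}(x^0)}\right)^{\theta}e^{-\omega t}\qquad\forall t\ge0,\ \forall x^0\in\Omega_{\rm F}\cap N_\delta(x^*).$$

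The work lies in bounding $\|x^0-x^*\|$ in terms of $\Psi_{\rm F}(x^0)$, which [3] does in two stages. First, the uniform $P$-property and a projection inequality bound this distance by the natural residual, along the lines of [5, Proposition 6.3.1]. Second, each function in (2) is compared with a power of the natural residual, using a calculus lemma [3, Lemma 2.1] and part of the proof of [2, Lemma 5.1].

The shortest variant known to us handles the first stage with a device of Chen and Xiang [4], who write a difference of two minima as a convex combination of the differences of their arguments. This still requires both stages and the uniform $P$-property.

We show that both stages can be omitted, because the stability hypothesis already forces the required bound. The contributions of this note are the following.

(i) We prove Theorem 1.1 by one integral estimate, which covers all three functions and needs no auxiliary lemma or result from complementarity theory.

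(ii) The same estimate gives a stronger theorem. For locally Lipschitz $F$ and $\phi$, the bound holds near an exponentially stable solution with every exponent $\theta\in(0,1]$, without feasibility or the uniform $P$-property.

The underlying idea has precedents. The closest is due to Necoara, Nesterov and Glineur [6, Theorem 5 of the arXiv version]. They show that a smooth convex function has quadratic growth if a projected gradient step contracts the distance to its minimizers. Our estimate is a continuous-time counterpart without convexity or a Lipschitz gradient. Following a gradient flow to obtain growth is also standard under a Łojasiewicz inequality (see [7, Appendix A]), and the relation between stability and local minimality is studied in [1]. Our Cauchy–Schwarz step is the usual proof of the one-dimensional Agmon inequality. What we contribute is the application of these ideas to Theorem 1.1.

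Section 2 fixes the definitions, and Section 3 contains the whole proof. Section 4, which that proof does not use, discusses the exponent and the constants. Section 5 concludes.

## 2. Trajectories and Exponential Stability

Throughout, $F$ and $\phi$ are locally Lipschitz, and hence so is $\Psi_{\rm F}$. This covers the functions in (2) for $p>1$, since $f$ is then continuously differentiable.

As $\Psi_{\rm F}$ need not be differentiable everywhere, we make the meaning of (1) explicit. A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to\mathbb{R}^n$ such that, for almost every $t$, the function $\Psi_{\rm F}$ is differentiable at $x(t)$ and (1) holds. Classical solutions are included, because their velocities are locally bounded.

A point $x^*$ is *exponentially stable*, with constants $c,\omega,\delta>0$, if trajectories exist from every $x^0\in N_\delta(x^*)$ and satisfy

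$$\|x(t)-x^*\|\le c\,e^{-\omega t}\|x^0-x^*\|\qquad\forall t\ge0. \tag{3}$$

This is the form in which the hypothesis is used in [3].

## 3. Stability Analysis

**Theorem 3.1.** *Let $F$ and the NCP function $\phi$ be locally Lipschitz, and let $x^*\in\mathrm{SOL}(F)$ be exponentially stable for (1) with constants $c,\omega,\delta$. Put $M=c\sqrt{\rho/\omega}$. Then for every $\theta\in(0,1]$,*

$$\|x(t)-x^*\|\le c\,\delta^{1-\theta}\left(M\sqrt{2\Psi_{\rm F}(x^0)}\right)^{\theta}e^{-\omega t}\qquad\forall t\ge0,\ \forall x^0\in N_\delta(x^*). \tag{4}$$

*Proof.* Let $d=\|x^0-x^*\|$. The function $t\mapsto\Psi_{\rm F}(x(t))$ is nonnegative and locally absolutely continuous, and by (1) its derivative is $-\|\dot x(t)\|^2/\rho$ almost everywhere. Integrating this derivative, and integrating the square of (3), we get

$$\int_0^\infty\|\dot x\|^2\,dt\le\rho\,\Psi_{\rm F}(x^0),\qquad \int_0^\infty\|x-x^*\|^2\,dt\le\frac{c^2d^2}{2\omega}.$$

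Since $\|x(t)-x^*\|^2$ starts at $d^2$ and tends to $0$, the Cauchy–Schwarz inequality gives

$$d^2=-2\int_0^\infty\langle x-x^*,\dot x\rangle\,dt\le 2\cdot\frac{c\,d}{\sqrt{2\omega}}\cdot\sqrt{\rho\,\Psi_{\rm F}(x^0)}.$$

Hence

$$d\le M\sqrt{2\Psi_{\rm F}(x^0)}. \tag{5}$$

As $d<\delta$, we have $d\le\delta^{1-\theta}d^{\,\theta}\le\delta^{1-\theta}\big(M\sqrt{2\Psi_{\rm F}(x^0)}\big)^\theta$. Substituting this in (3) gives (4). □

*Proof of Theorem 1.1.* Apply (4) with $\theta=1/p$ or $\theta=1/(2p)$, take $K=c\,\delta^{1-\theta}M^\theta$, and note that $(p+1)/p>1$. □

The rate $\omega$ and the radius $\delta$ are those of the stability hypothesis, so neither has been reduced.

## 4. Discussion of the Estimates

**Remark 4.1.** Let $F$ and $\phi$ be locally Lipschitz and let $x^*\in\mathrm{SOL}(F)$.

(a) *No exponent $\theta>1$ is possible in (4), whatever the constant.* Each $\phi(x_i,F_i(x))$ is locally Lipschitz and vanishes at $x^*$, so $\sqrt{2\Psi_{\rm F}(x^0)}=O(d)$. At $t=0$, such a bound would give $d=O(d^{\,\theta})$ as $d\to0$, which is false.

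(b) *The constant in (5) can be attained.* Take $n=1$, $F(x)=x$ and $\phi=\min$. Then $\Psi_{\rm F}(x)=x^2/2$ and $x(t)=e^{-\rho t}x^0$. With $c=1$ and $\omega=\rho$, inequality (5) is an equality.

(c) *For $\phi=\widetilde\psi^p_{\rm S-NR}$ with $p>1$, no solution is exponentially stable in the sense of Section 2.* Indeed, $\min\{x_i^0,F_i(x^0)\}=O(d)$, so (2) gives $\sqrt{2\Psi_{\rm F}(x^0)}=O(d^{\,p})$, which is incompatible with (5). The hypotheses of the third case of Theorem 1.1 are therefore never met. This agrees with the slow convergence reported for that network in [3].

(d) *The hypotheses of the other two cases can be met.* For $n=1$ and $F(x)=x-1$, both merit functions equal $\frac12(x^p-1)^2$ near $x^*=1$. The second derivative at $x^*$ is $p^2>0$, so $x^*$ is exponentially stable.

Theorem 1.1 does not specify $K$, but its proof in [3] yields $K=c(1+L)/\kappa$, where $L$ is a local Lipschitz constant of $F$. That proof also gives a bound involving a single coordinate. For readers who need these by-products, we recover them with a smaller constant. The sign argument below is related to the device of [4] mentioned in Section 1.

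**Proposition 4.1.** *Let $p,\phi,\theta$ be as in Theorem 1.1, let $F$ be a uniformly $P$-function with modulus $\kappa$, and let $x^*\in\mathrm{SOL}(F)$. Suppose that $x\in\Omega_{\rm F}$ satisfies $\|F(x)-F(x^*)\|\le L\|x-x^*\|$, and put $\Lambda=\max\{1,L\}$. Then for some index $j$,*

$$\|x-x^*\|\le\frac{\Lambda}{\kappa}\,\phi(x_j,F_j(x))^\theta .$$

*Proof.* We may assume $d:=\|x-x^*\|>0$. Choose $j$ so that $u=x_j-x_j^*$ and $v=F_j(x)-F_j(x^*)$ satisfy $uv\ge\kappa d^2$. One of $x_j^*$ and $F_j(x^*)$ is zero and $x$ is feasible, so one of $u,v$ is nonnegative. Hence both are positive. Both are at most $\Lambda d$, so both are at least $\kappa d/\Lambda$. Since $a:=x_j\ge u$ and $b:=F_j(x)\ge v$, we obtain $m:=\min\{a,b\}\ge\kappa d/\Lambda$.

For $s\ge m$,

$$s^p-(s-m)^p\ge s^p-s^{p-1}(s-m)=s^{p-1}m\ge m^p.$$

The left side is $\widetilde\phi^p_{\rm NR}(a,b)$ when $s=a$, and $\widetilde\phi^p_{\rm S-NR}(a,b)$ when $s=\max\{a,b\}$. It follows from (2) that $\widetilde\psi^p_{\rm S-NR}(a,b)\ge m^{2p}$. In each case $\phi(a,b)^\theta\ge m\ge\kappa d/\Lambda$. □

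Let $L$ be a Lipschitz constant of $F$ on $N_\delta(x^*)$. Since $\phi(x_j,F_j(x))\le\sqrt{2\Psi_{\rm F}(x)}$, Proposition 4.1 and (3) give Theorem 1.1 with $K=c\max\{1,L\}/\kappa$, even without the factor $(p+1)/p$. This deduction uses no property of the curve $x(t)$ other than (3), so it remains valid if (1) is interpreted as a differential inclusion.

## 5. Concluding Remarks

A gradient trajectory that converges exponentially from distance $d$ must dissipate energy at least of order $d^2$, and it can dissipate no more than $\Psi_{\rm F}(x^0)$. This comparison proves the error bounds of [3] and extends them to all locally Lipschitz $F$ and $\phi$, near any exponentially stable solution.

As in [3], exponential stability is assumed, and the constants $c,\omega,\delta$ may depend on $p$. The estimates therefore do not determine which value of $p$ gives the fastest network.

## References

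[1] P.-A. Absil, K. Kurdyka, *On the stable equilibrium points of gradient systems*, Systems & Control Letters 55 (2006) 573–577.

[2] J. H. Alcantara, J.-S. Chen, *Neural networks based on three classes of NCP-functions for solving nonlinear complementarity problems*, Neurocomputing 359 (2019) 102–113.

[3] J. H. Alcantara, J.-S. Chen, *A novel generalization of the natural residual function and a neural network approach for the NCP*, Neurocomputing 413 (2020) 368–382.

[4] X. Chen, S. Xiang, *Computation of error bounds for P-matrix linear complementarity problems*, Mathematical Programming 106 (2006) 513–525.

[5] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] I. Necoara, Yu. Nesterov, F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Mathematical Programming 175 (2019) 69–107; arXiv:1504.06298.

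[7] Q. Rebjock, N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $\mathrm{C}^2$ functions*, arXiv:2303.00096 (2023).
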